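\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Risk}{\mathtt{Risk}}
\newcommand{\Bias}{\mathtt{Bias}}
\newcommand{\Wid}{\mathtt{Width}}
\newcommand{\Cov}{\mathtt{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Norm versus Width in Over-parameterized Two-layer Neural Networks:\\ A Target-by-Target Comparison}
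\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The capacity of a two-layer ReLU network can be controlled by its width or by a norm of its weights. The usual guarantees for norm control are worst-case bounds over a Barron ball, which do not show how the two compare on a given target. We characterize the excess risk of path norm regularization, for each target, by the sum of two deterministic quantities. One is the shrinkage bias of the noiseless problem. The other is the width trade-off $\min_m\{E_m^2+m/n\}$, where $E_m$ is the error of best approximation with $m$ neurons. First, under every bounded input distribution and at every regularization level, this sum is at most $\mathcal{O}(d\log n)$ times the risk, up to a parametric remainder. Hence norm control never gains more than a factor $\mathcal{O}(d^2\log^2 n)$ over width selection. Second, for spherical inputs, a skip connection and regularization above the noise level, the sum also bounds the risk from above. The two agree within a factor $n^{\varepsilon}$ for every Barron target, as soon as $n$ exceeds a polynomial in the dimension $d$ and the norm. No separation or non-degeneracy is assumed. The main step localizes an arbitrary dual certificate around an arbitrary finite set of neurons at an additive cost, without constants exponential in $d$.
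\end{abstract}

\section{Introduction}

There are two standard ways to limit the capacity of a two-layer neural network. One can count neurons and select the width from the data. The risk of this method is bounded by a trade-off between approximation error and the number of parameters \citep{barron94}, and that bound adapts to each target. Alternatively, one can leave the width unrestricted and penalize a norm of the weights \citep{neyshabur15,bach17}. This includes weight decay.

The theory of the second method is mostly about the worst case over a ball of the Barron space. \citet{liu24} ask which function space is suitable for learning with norm-constrained networks. They obtain the rate $n^{-\frac{d+2}{2d+2}}$ with constants polynomial in $d$, and they stress that a rate with a hidden factor $c^d$ does not escape the curse of dimensionality (CoD). A bound of this kind assigns the same rate, close to $n^{-1/2}$, to a single neuron and to the hardest function in the ball. It leaves two questions open. Which functions does norm control learn faster? And is there any target on which a wide norm-controlled network is substantially better than a narrow network of well-chosen width?

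\subsection{Problem setting}

We observe $n$ independent pairs $(x_i,y_i)\in\R^d\times\R$ with regression function $f_\rho$. Let $\hat f$ minimize the squared loss plus $\lambda$ times the path norm, over networks of unrestricted width. Let $f_\lambda$ solve the same problem with infinitely many data, and let $E_m$ be the $L^2$ distance from $f_\rho$ to the networks of width $m$. Section~\ref{sec:erm} gives the formal definitions. We compare
\begin{equation}\label{eq:three}
\Risk(\lambda)=\E\|\hat f-f_\rho\|^2,\qquad
\Bias(\lambda)=\|f_\lambda-f_\rho\|^2,\qquad
\Wid(n)=\min_{1\le m\le n+1}\Big\{E_m^2+\frac mn\Big\}.
\end{equation}
The second quantity does not involve the sample size, and the third does not involve $\lambda$.

\subsection{Contributions and technical challenges}

Under the assumptions of Section~\ref{sec:main}, we show that
\[
\Risk(\lambda)\ \approx\ \Bias(\lambda)+\Wid(n)\qquad\text{for every target.}
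\]
\begin{itemize}
\item The lower bound holds for every bounded input distribution and every $\lambda>0$, with a loss of $d\log n$ (Theorem~\ref{thm:lower}). It answers the second question in the negative (Corollary~\ref{cor:width}).
\item The upper bound is our main result (Theorem~\ref{thm:main}). For spherical inputs and $\lambda$ above the noise level, it holds within a factor $n^\varepsilon$ at sample sizes polynomial in $d$. Thus the penalty finds the best width trade-off by itself, and shrinkage is the only additional price. This answers the first question.
\item For targets with a bounded dual certificate, the loss is linear in $d$ and polylogarithmic in $n$ (Theorem~\ref{thm:cert}). Under weight decay this covers all networks with nonnegative outer weights.
\item In large dimension, one value of $\lambda$ is nearly optimal for all targets at once (Corollary~\ref{cor:tuning}).
\end{itemize}

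The difficulty lies in the upper bound. The estimator is a Lasso over a continuum of highly correlated features, and the best width-$m$ approximation may have neurons that cluster at many scales with arbitrary signs. We must show that the trained neurons gather near these $m$ neurons. To do so we multiply the dual certificate of the population problem by a cutoff that nearly vanishes on them. The natural dimension-free estimate of this product multiplies the costs of the two factors, which is too weak. We build a cutoff for which the costs add.

\subsection{Organization and notations}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:erm} defines the estimator. Section~\ref{sec:main} states the results, and Section~\ref{sec:frame} reduces the theorems to four propositions. The remaining proofs are in the appendices.

We take $d\ge2$ and $n\ge3$. The Euclidean norm is $|\cdot|$, the unit sphere is $\Sp$, and $B(z,r)$ is a closed Euclidean ball. We write $\sigma(t)=\max\{t,0\}$ and $\sigma_w(x)=\sigma(w\cdot x)$. The norms $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_\gamma$ are the $L^2$ norms of the input law $\rho_X$, the empirical measure and the standard Gaussian measure $\gamma$. Inner products carry the same subscripts. The constants $c,C$ are universal, except that under Assumption~\ref{ass:sphere} they may depend on $\kappa$. The constant $C_\varepsilon$ may also depend on $\varepsilon$.

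\section{Related Works and Preliminaries}\label{sec:related}

\noindent{\bf Networks as measures:}
A parameter $\theta=(\mu,v)$ consists of a finite signed measure $\mu$ on $\Sp$ and a vector $v\in\R^d$. Fix $q\in\{1,2\}$. The network and its $\ell_q$-path norm are
\[
f_\theta(x)=v\cdot x+\int\sigma_w(x)\dd\mu(w),\qquad
\|\theta\|_\cP=\|v\|_q+\int\|w\|_q\dd|\mu|(w).
\]
In the \emph{plain} architecture $v=0$. In the \emph{skip} architecture $v$ is trained, and its paths are charged like all others. The width is the number of points in the support of $\mu$. The Barron norm $\|f\|_\cB$ is the least path norm of a representation of $f$ in the chosen architecture. The plain architecture with $q=1$ is the model of \citet{liu24}, and with $q=2$ the penalty is equivalent to weight decay.

\medskip\noindent{\bf Worst-case rates:}
Rates close to $n^{-1/2}$ appear in \citet{bach17} and \citet{e19}. \citet{siegel24} determine the entropy exponent of the ball. Nearly minimax rates in fixed dimension are proved by \citet{parhi23}, \citet{yang24} and \citet{li26}. These results concern whole classes, and their lower bounds say nothing about an individual target.

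\medskip\noindent{\bf Target-dependent results:}
\citet{akiyama21} prove recovery of positive orthogonal teachers from noiseless data. \citet{defilippis25} derive learning curves for diagonal and quadratic networks with power-law targets, in part through a heuristic extension of state evolution. \citet{girardin26} compare width and regularization for quadratic networks. For one input variable, adaptive bounds are known for trend filtering \citep{guntuboyina20}. For the finite-dimensional Lasso, \citet{geer18} and \citet{bellec18} relate the prediction error to the noiseless bias, and \citet{zhang17} show that the Lasso can be much slower than subset selection.

\medskip\noindent{\bf Ideas that we borrow:}
Dual certificates for measures come from super-resolution \citep{castro12,candes13,poon23}, where the kernels are smooth and signed spikes are assumed to be separated. Stein's identity is used to count active variables by \citet{zou07} and \citet{tibshirani12}. Our cutoffs are built from regularized projections, as in the Christoffel functions of \citet{pauwels18}. Choosing a scale at which a point set grows slowly is a standard device in metric embeddings \citep{klmn05}. Splitting a product by frequency follows \citet{bony81}.

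\section{Empirical risk minimization under path norm regularization}\label{sec:erm}

Fix $R\ge1$ and let $\G_R=\{f_\theta:\|\theta\|_\cP\le R\}$. As in \citet{liu24}, we consider the regularized problem inside this ball:
\begin{equation}\label{eq:erm}
\hat\theta=(\hat\mu,\hat v)\in\argmin_{\|\theta\|_\cP\le R}\ \frac1{2n}\sum_{i=1}^n\big(y_i-f_\theta(x_i)\big)^2+\lambda\|\theta\|_\cP,\qquad \hat f=f_{\hat\theta}.
\end{equation}
Minimizers exist by weak compactness, and all of them have the same fitted values. Our results hold for any measurable choice. Let $\hat m$ be the least width of a minimizer. Carath\'eodory's theorem gives $\hat m\le n+1$, so the results cover all global minimizers at any width of at least $n+1$.

To complete \eqref{eq:three}, let $f_\lambda$ be the network of a minimizer of $\frac12\|f_\theta-f_\rho\|^2+\lambda\|\theta\|_\cP$, and let
\[
E_m=\min\{\|f_\theta-f_\rho\|:\ \|\theta\|_\cP\le R,\ \theta\text{ has width at most }m\}.
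\]
Comparison with $f_\rho$ gives $\|f_\lambda\|_\cB\le\|f_\rho\|_\cB$ and $\Bias(\lambda)\le2\lambda\|f_\rho\|_\cB$. The optimality condition is
\begin{equation}\label{eq:kkt}
\langle f_\rho-f_\lambda,f_\theta\rangle\le\lambda\|\theta\|_\cP\ \text{ for all }\theta,\qquad
\langle f_\rho-f_\lambda,f_\lambda\rangle=\lambda\|f_\lambda\|_\cB.
\end{equation}

\begin{definition}[certificate]
A function $p\in L^2(\gamma)$ is \emph{admissible} if $|\langle p,\sigma_w\rangle_\gamma|\le\|w\|_q$ and $|\langle p,w\cdot x\rangle_\gamma|\le\|w\|_q$ for all $w\in\R^d$. Its \emph{gap} at $\theta$ is $D_p(\theta)=\|\theta\|_\cP-\langle p,f_\theta\rangle_\gamma\ge0$. An admissible $p$ \emph{certifies} $f$ if $\langle p,f\rangle_\gamma=\|f\|_\cB$.
\end{definition}

We also write
\[
\omega_n=\sqrt{\frac{d\log n}{n}},\qquad \delta_n=\frac{R^2d\log^3n}{n},\qquad \lambda_0=C_0\,\omega_n,
\]
where $C_0$ is a sufficiently large constant.

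\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[data]\label{ass:data}
We have $|x|\le\sqrt d$ almost surely and $y=f_\rho(x)+\xi$, where $\|f_\rho\|_\cB\le R$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$.
\end{assumption}
This allows every distribution on $[-1,1]^d$. It allows biases, through a constant coordinate. Other noise variances follow by rescaling.

\begin{assumption}[spherical inputs]\label{ass:sphere}
For some $\kappa\ge1$, every network $h$ satisfies $\kappa^{-1}\|h\|_\gamma^2\le\|h\|^2\le\kappa\|h\|_\gamma^2$.
\end{assumption}
Networks are positively homogeneous. So this holds with $\kappa=1$ for the uniform law on $\sqrt d\,\Sp$, and it holds for every density between $\kappa^{-1}$ and $\kappa$ on that sphere. It excludes biases. It is not needed in Section~\ref{sec:lower}.

\subsection{A lower bound for every distribution}\label{sec:lower}

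\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:data}, for either architecture, $q\in\{1,2\}$ and every $\lambda>0$,
\[
\Bias(\lambda)+\Wid(n)+\frac{\E\hat m}{n}\ \le\ C\,d\log n\,\big(\Risk(\lambda)+\delta_n\big).
\]
\end{theorem}

Let $\check f$ be the width-selection estimator. It solves \eqref{eq:erm} with the penalty $\lambda\|\theta\|_\cP$ replaced by $C_1(m+1)\omega_n^2$, where $m$ is the width and $C_1$ is a large constant.

\begin{corollary}\label{cor:width}
Under Assumption~\ref{ass:data},
\[
\E\|\check f-f_\rho\|^2\le C(d\log n)^2\Big(\inf_{\lambda>0}\Risk(\lambda)+\delta_n\Big).
\]
\end{corollary}

\noindent{\bf Remark:} On the right, $\lambda$ may be tuned with knowledge of the target and of the distribution. Theorem~\ref{thm:lower} also shows that whenever the over-parameterized problem has small risk, it has a correspondingly narrow solution.

\subsection{The excess risk of every target}

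\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:sphere} hold and let $q\in\{1,2\}$. Use the skip architecture, or use the plain architecture with symmetric $\rho_X$ and even $f_\rho$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n\ge(dR)^{C_\varepsilon}$ and all $\lambda\ge\lambda_0$,
\[
n^{-\varepsilon}\big(\Bias(\lambda)+\Wid(n)\big)\ \le\ \Risk(\lambda)+\frac1n\ \le\ n^{\varepsilon}\big(\Bias(\lambda)+\Wid(n)\big).
\]
\end{theorem}

\noindent{\bf Remark:}\\
\textit{i}) The statement is uniform in the target, which may change with $n$ and $d$. The sample size requirement is polynomial in $d$, so no CoD is hidden in it.\\
\textit{ii}) The theorem identifies the functions that are learned at a rate $n^{-a}$, $0<a\le1$. Up to factors $n^\varepsilon$, they are exactly those with $\Bias(\lambda)\le n^{-a}$ that a network of width $n^{1-a}$ approximates to squared error $n^{-a}$.\\
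\textit{iii}) Neither term can be dropped. Take $q=2$ and uniform inputs on the sphere. The target $(\ell|x_2|-|x_1|)_+$, with $0<\ell\le1$, has three neurons, so $\Wid(n)\le3/n$ for $R\ge5$. It is even, its squared norm has order $\ell^3$, and its correlation with every unit neuron is at most $C\ell^2$. For $\ell=c\sqrt\lambda$, \eqref{eq:kkt} therefore gives $f_\lambda=0$, and the bias has order $\lambda^{3/2}$. In the other direction, the uniform mixture of neurons has bias $\mathcal O(\lambda^2)$, while its width term is close to $n^{-1/2}$ for large $d$ (Appendix~\ref{app:tuning}).

\medskip
If the target has a certificate of bounded norm, the dependence on $d$ is linear and no condition on the sample size is needed.

\begin{theorem}\label{thm:cert}
Let Assumptions~\ref{ass:data} and~\ref{ass:sphere} hold, for either architecture. Suppose that $f_\rho$ is certified by some $p$ with $\|p\|_\gamma^2\le\Lambda$, where $\Lambda\ge1$. Then for $\lambda\ge\lambda_0$,
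\[
\Risk(\lambda)\le C\min_{1\le m\le n+1}\Big\{E_m^2+\frac{\Lambda\,md\log^{7/2}n}{n}\Big\}+C\Lambda\lambda^2+C\delta_n.
\]
\end{theorem}

\noindent{\bf Remark:} For $q=2$, the constant $p=\sqrt{2\pi}$ certifies $\int\sigma_w\dd\mu$ for every $\mu\ge0$. On all such targets, weight decay with $\lambda=\lambda_0$ thus satisfies the oracle inequality of width selection, up to logarithms and $\delta_n$. The measure $\mu$ may be discrete, continuous or singular.

\subsection{The regularization parameter and the skip connection}

Theorem~\ref{thm:main} requires $\lambda\ge\lambda_0$. In large dimension this costs little.

\begin{corollary}\label{cor:tuning}
In the setting of Theorem~\ref{thm:main}, suppose that $\|f_\rho\|_\cB\le R/2$. For $n\ge(dR)^{C_\varepsilon}$,
\[
\Risk(\lambda_0)\le n^{\varepsilon+\frac{3}{d-1}}\Big(\inf_{\lambda>0}\Risk(\lambda)+\frac1n\Big).
\]
\end{corollary}

Without a skip connection, Theorem~\ref{thm:main} does not extend to all targets.

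\begin{proposition}\label{prop:linear}
Use the plain architecture with $q=1$, $d=2$ and $R=4$. Let $x$ be uniform on $\sqrt2\,\Sp$ and let $f_\rho(x)=x_1+x_2$. For large $n$ and all $0<\lambda\le1/4$,
\[
\Bias(\lambda)+\Wid(n)\le8\lambda^2+\frac2n,\qquad\text{but}\qquad\Risk(\lambda)\ge\frac{c\,n^{-4/5}}{\log n}.
\]
\end{proposition}

\section{Proof framework}\label{sec:frame}

Assumption~\ref{ass:data} is in force from now on. We drop the arguments $\lambda$ and $n$, and put
\[
\Risk_n=\E\|\hat f-f_\rho\|_n^2,\qquad \Cov=\E\langle\xi,\hat f-f_\rho\rangle_n.
\]
Lemma~\ref{lem:norms} in Appendix~\ref{app:aux} gives
\begin{equation}\label{eq:equiv}
\Risk\le2\,\Risk_n+C\delta_n,\qquad\Risk_n\le2\,\Risk+C\delta_n.
\end{equation}

\noindent\underline{\bf 1) Error decomposition:} Both directions reduce to estimating $\Cov$.

\begin{proposition}\label{prop:dec}
(a) Let $g$ be a data-dependent network whose values on the sample change sign when the noise vector does. Suppose that $\|f_\lambda+g\|_\cB\le\min\{R,\|f_\lambda\|_\cB+b\}$ for a constant $b$. Then
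\[
\tfrac12\E\|\hat f-f_\lambda\|^2+\E\big[\langle\xi,g\rangle_n-\tfrac12\|g\|_n^2\big]\le\Cov+\tfrac12\Risk+\lambda b.
\]
(b) Under Assumption~\ref{ass:sphere}, if $p$ certifies $\bar f\in\G_R$, then
\[
\Risk+\lambda\,\E D_p(\hat\theta)\le C\big(\Cov+\|\bar f-f_\rho\|^2+\lambda^2\|p\|_\gamma^2+\delta_n\big).
\]
\end{proposition}

\noindent\underline{\bf 2) Number of neurons:} Each neuron contributes to $\Cov$, while a network with few neurons cannot correlate much with the noise.

\begin{proposition}\label{prop:count}
We have $\Cov\ge0$ and
\[
\frac{\E\hat m-1}{n}\le\Cov\le C\,d\log n\;\Risk_n+\frac2n.
\]
\end{proposition}

\noindent\underline{\bf 3) Sample error:} The covariance is small if the neurons lie near a fixed finite set.

\begin{proposition}\label{prop:sample}
Under Assumption~\ref{ass:sphere}, for every nonempty finite set $S=-S\subset\Sp$,
\[
\Cov\le C\omega_n\Big(\sqrt{|S|\,\Risk_n}+\E\int\dist(w,S)^{3/2}\dd|\hat\mu|\Big)+C\delta_n.
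\]
\end{proposition}

\noindent\underline{\bf 4) Localization:} The key step is a deterministic inverse theorem. If a network with a small gap is close in $L^2$ to a narrow network, then its neurons are close to those of the narrow network.

\begin{proposition}\label{prop:loc}
Let Assumption~\ref{ass:sphere} hold, let $p$ be admissible, and let $\theta=(\mu,v)$ have $\|\theta\|_\cP\le R$. Let $1\le m\le n+1$, and let $S=-S\subset\Sp$ be nonempty with $|S|\le2m$. If $g$ is a network of path norm at most $R$ with all its neurons in $S$, then
\[
\int\dist(w,S)^{3/2}\dd|\mu|\le C\big(\Gamma\,\|f_\theta-g\|+D_p(\theta)+Rn^{-3/2}\big)
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $\Gamma=\|p\|_\gamma\sqrt m\,\log^{5/4}n$;
\item[(b)] $\Gamma=n^\varepsilon(\|p\|_\gamma+\sqrt m)$, provided that $n\ge d^{C_\varepsilon}$ and $\|p\|_\gamma\le n$.
\end{itemize}
The constant $C$ does not depend on $\varepsilon$.
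\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A minimizer of width $\hat m$ has the same fitted values as $\hat f$. With $Y_R$ from Lemma~\ref{lem:norms}, this gives $E^2_{\max\{\hat m,1\}}\le2\|\hat f-f_\rho\|_n^2+Y_R$. By Proposition~\ref{prop:count},
\begin{equation}\label{eq:widcov}
\Wid\le2\,\Risk_n+\Cov+C\delta_n.
\end{equation}
Proposition~\ref{prop:dec}(a) with $g=0$ gives $\Bias\le2\,\Risk+2\,\E\|\hat f-f_\lambda\|^2\le4\,\Risk+4\,\Cov$. Now apply Proposition~\ref{prop:count} and \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:cert}]
Suppose that $p$ certifies $\bar f\in\G_R$. Let $g$ attain $E_m$, and let $S$ be a nonempty symmetric set of at most $2m$ points that contains its neurons. Propositions~\ref{prop:sample} and~\ref{prop:loc}, together with \eqref{eq:equiv}, give
\[
\Cov\le C\omega_n(\sqrt m+\Gamma)\big(\sqrt{\Risk}+E_m+\sqrt{\delta_n}\big)+C\omega_n\E D_p(\hat\theta)+C\delta_n.
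\]
Insert this in Proposition~\ref{prop:dec}(b). If $C_0$ is large and $\lambda\ge C_0\omega_n$, the gap is absorbed by the left side. Young's inequality then yields
\begin{equation}\label{eq:master}
\Risk\le C\big(\|\bar f-f_\rho\|^2+\lambda^2\|p\|_\gamma^2+E_m^2+\omega_n^2(m+\Gamma^2)+\delta_n\big).
\end{equation}
Taking $\bar f=f_\rho$ and $\Gamma$ from case (a) proves Theorem~\ref{thm:cert}.

For Theorem~\ref{thm:main}, take $\bar f=f_\lambda$. By Assumption~\ref{ass:sphere} and the Riesz theorem, there is $p\in L^2(\gamma)$ with
\[
\lambda\langle p,h\rangle_\gamma=\langle f_\rho-f_\lambda,h\rangle\ \text{ for all networks }h,\qquad \lambda^2\|p\|_\gamma^2\le\kappa\,\Bias.
\]
In the skip architecture, \eqref{eq:kkt} says that $p$ certifies $f_\lambda$. In the plain symmetric case, $f_\lambda$ is even by uniqueness. So $p$ annihilates linear functions, and it again certifies $f_\lambda$. Moreover $\|p\|_\gamma\le CR/\lambda_0\le n$, so case (b) applies. Since $\omega_n^2\|p\|_\gamma^2\le C\,\Bias$, \eqref{eq:master} gives
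\[
\Risk\le Cn^{2\varepsilon}d\log n\,(\Bias+\Wid)+C\delta_n.
\]
We have $\Wid\ge1/n$. For $n\ge(dR)^{C_\varepsilon}$, the constants and the factors $d$, $R$, $\log n$ are absorbed into $n^\varepsilon$. Renaming $\varepsilon$ gives the upper bound. The lower bound follows from Theorem~\ref{thm:lower} in the same way.
\end{proof}

\section{Conclusion and discussion}

Although problem~\eqref{eq:erm} never counts neurons, its risk on each target is governed by approximation with a given number of neurons, together with the shrinkage bias. Norm control cannot do substantially better than width selection under any bounded distribution. In the setting of Theorem~\ref{thm:main}, it attains the width trade-off exactly when the bias does not exceed it, up to factors $n^\varepsilon$.

The results concern global minimizers with Gaussian noise, and they do not address the cost of optimization. The upper bounds need Assumption~\ref{ass:sphere}, and it is open whether they extend to networks with biases. The exponent $C_\varepsilon$ produced by the proof is large. We do not know whether the factor $n^\varepsilon$ in Theorem~\ref{thm:main} can be replaced by a polynomial in $d$ and $\log n$ for all targets.

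\appendix

\section{Proofs of the statistical estimates}

We identify a function with its vector of values on the sample when convenient.

\subsection{Proof of Proposition~\ref{prop:dec}}

Up to a term that does not depend on $\theta$, the objective in \eqref{eq:erm} is
\[
\tfrac12\|f_\theta-f_\rho\|_n^2-\langle\xi,f_\theta-f_\rho\rangle_n+\lambda\|\theta\|_\cP.
\]
(a) Compare $\hat f$ with $f_\lambda+g$ and take expectations. The term $\E\langle f_\lambda-f_\rho,g\rangle_n$ vanishes by symmetry, so
\[
\tfrac12\Risk_n-\Cov+\lambda\E\|\hat\theta\|_\cP\le\tfrac12\Bias+\lambda\|f_\lambda\|_\cB+\lambda b-\E\big[\langle\xi,g\rangle_n-\tfrac12\|g\|_n^2\big].
\]
By \eqref{eq:kkt}, $\frac12\Bias+\lambda\|f_\lambda\|_\cB+\frac12\E\|\hat f-f_\lambda\|^2\le\frac12\Risk+\lambda\E\|\hat\theta\|_\cP$. Add the two inequalities.

\smallskip\noindent
(b) Compare $\hat f$ with $\bar f$, and use $\|\hat\theta\|_\cP-\|\bar f\|_\cB=D_p(\hat\theta)+\langle p,\hat f-\bar f\rangle_\gamma$. This gives
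\[
\tfrac12\Risk_n+\lambda\E D_p(\hat\theta)\le\Cov+\tfrac12\|\bar f-f_\rho\|^2+C\lambda\|p\|_\gamma\big(\sqrt{\Risk}+\|\bar f-f_\rho\|\big).
\]
Conclude with \eqref{eq:equiv} and Young's inequality.\qed

\subsection{Proof of Proposition~\ref{prop:count} and Corollary~\ref{cor:width}}

Condition on the inputs. For $u\in\R^n$, let $F(u)$ be $n\lambda$ times the least path norm of a network with values $u$. Set $F(u)=\infty$ if no network in $\G_R$ has these values. The function $F$ is closed and convex, and the fitted vector $u(y)$ is its proximal map. So $u(\cdot)$ is monotone and $1$-Lipschitz. Its Jacobian $J$ exists almost everywhere and satisfies $z^\top Jz\ge0$ for all $z$. Stein's identity gives $\Cov=\E\tr J/n\ge0$.

Take a minimizer with $\mu=\sum_{k\le\hat m}a_k\delta_{w_k}$. Consider perturbations $a+b$ with
\[
\sum_k\sign(a_k)\|w_k\|_q\,b_k=0.
\]
They preserve the path norm as long as no coefficient changes sign. The map $b\mapsto\sum_kb_k\sigma_{w_k}\in\R^n$ is injective on this hyperplane. Otherwise we could move along its kernel until a coefficient vanishes, contradicting the minimality of $\hat m$. Its image $V$ therefore has dimension at least $\hat m-1$.

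For small $z\in V$ we have $F(u\pm z)\le F(u)$. By convexity $F(u+z)=F(u)$, and the subgradient $y-u$ is orthogonal to $V$. Hence $y-u$ is also a subgradient at $u+z$, that is, $u(y+z)=u(y)+z$. So $J$ is the identity on $V$, and $\tr J\ge\hat m-1$. This proves the first inequality.

The sample has at most $(n+1)^d$ activation patterns $(1\{w\cdot x_i>0\})_i$. The neurons with a given pattern lie in a subspace of dimension at most $d$. So for $f$ of width $m$, the vector $f-f_\rho$ lies in one of at most $(n+1)^{dm}$ subspaces of dimension at most $(m+1)d+1$. The projection $P$ onto a $k$-dimensional subspace satisfies $\E e^{|P\xi|^2/4}=2^{k/2}$. A union bound over the subspaces and over $m$ gives a random variable $Z\ge0$ with $\E Z\le C$ such that, for all $m$ and all $f$ of width $m$,
\begin{equation}\label{eq:sparse}
\langle\xi,f-f_\rho\rangle_n\le\|f-f_\rho\|_n\sqrt{C(m+1)\omega_n^2+Z/n}.
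\end{equation}
By Cauchy--Schwarz and the first inequality,
\[
\Cov^2\le C\,\Risk_n\,\omega_n^2(\E\hat m+1)\le C\,d\log n\;\Risk_n\,(\Cov+2/n).
\]
This implies the second inequality.

For the corollary, \eqref{eq:sparse} gives $\langle\xi,f-f_\rho\rangle_n\le\frac14\|f-f_\rho\|_n^2+C(m+1)\omega_n^2+Z/n$. If $C_1\ge C$, comparing $\check f$ with a network that attains $E_m$ yields $\E\|\check f-f_\rho\|_n^2\le C(E_m^2+m\omega_n^2)$ for every $m\ge1$. Lemma~\ref{lem:norms} then gives $\E\|\check f-f_\rho\|^2\le Cd\log n\;\Wid+C\delta_n$. Apply Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Proposition~\ref{prop:sample}}

Condition on the inputs. Let $P$ project $\R^n$ onto the span of $f_\rho$, the linear functions, and their products with $1\{u\cdot x>0\}$ for $u\in S$. This span has dimension at most $Cd|S|$, and
\begin{equation}\label{eq:split}
\langle\xi,\hat f-f_\rho\rangle_n=\langle P\xi,\hat f-f_\rho\rangle_n+\int\langle\xi,P^\perp\sigma_w\rangle_n\dd\hat\mu(w).
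\end{equation}
The first term has expectation at most $C\sqrt{d|S|\,\Risk_n/n}$.

Given $w\in\Sp$, let $u$ be a nearest point of $S$ and put $\Delta=w-u$. Convexity of $\sigma$ gives
\[
0\le\sigma_w(x)-1\{u\cdot x>0\}\,w\cdot x\le e(x),\qquad
e=\sigma_{u+\Delta}+\sigma_{u-\Delta}-2\sigma_u=(|\Delta\cdot x|-|u\cdot x|)_+.
\]
We claim that $\|e\|_\gamma^2\le C|\Delta|^3$. For $|\Delta|>1/2$ this follows from $e\le|\Delta\cdot x|$. For $|\Delta|\le1/2$, we have $e\le(|\Delta||\zeta_2|-|\zeta_1|/2)_+$ with independent standard Gaussians $\zeta_1,\zeta_2$, and integration over $\zeta_1$ gives the claim. The network $e$ has $\ell_2$-path norm at most $6$. So, by Lemma~\ref{lem:norms},
\[
\|P^\perp\sigma_w\|_n\le\|e\|_n\le C\dist(w,S)^{3/2}+\sqrt{Y_3}\qquad\text{for all }w\in\Sp.
\]
The vectors $P^\perp\sigma_w$ lie in at most $(n+1)^d$ subspaces of dimension at most $d$. Let $Z$ be the largest length of the projection of $\xi$ onto one of them. Then $\E e^{Z^2/4}\le2^{d/2}(n+1)^d$, and hence $\E(Z-C\sqrt{d\log n})_+\le1/n$. The second term of \eqref{eq:split} is at most
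\[
\frac Z{\sqrt n}\Big(C\int\dist(w,S)^{3/2}\dd|\hat\mu|+R\sqrt{Y_3}\Big).
\]
The integral is at most $CR$, and $R\,\omega_n\E\sqrt{Y_3}\le C\delta_n$. Taking expectations completes the proof.\qed

\section{Proof of Proposition~\ref{prop:loc}}

Write $\varrho(w)=\dist(w,S)\le\sqrt2$ and $\tau=n^{-20}$, and note that $|S|\le n^2$. For a signed measure $\nu$ on $\Sp$, put $f_\nu=\int\sigma_w\dd\nu$. Define
\[
\eta(w)=\tfrac12\langle p,|w\cdot x|\rangle_\gamma\qquad(w\in\R^d).
\]
This function is even, and $|\eta(w)|\le\|w\|_q\le\sqrt d\,|w|$.

\subsection{Reduction to a weight function}

In each of the two cases we construct an even continuous function $\Phi:\Sp\to[0,2]$ with
\begin{gather}
\Phi\le2\tau\ \text{ on }S,\qquad \varrho^{3/2}\le C(\Phi+n^{-3/2})\ \text{ on }\Sp,\label{eq:w1}\\
\Big|\int\eta\,\Phi\dd\nu\Big|\le C\,\Gamma\|f_\nu\|_\gamma+n^{-2}\|\nu\|_\TV\quad\text{for all even }\nu.\label{eq:w2}
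\end{gather}
This suffices. Indeed, let $s(w)$ be the sign of $\mu$ and put $D(w)=\|w\|_q-s(w)\langle p,\sigma_w\rangle_\gamma$. By admissibility, $D\ge0$ and $\int D\dd|\mu|\le D_p(\theta)$. Since $\langle p,\sigma_w\rangle_\gamma=\eta(w)+\frac12\langle p,w\cdot x\rangle_\gamma$, we also have $s\eta\ge\frac12\|w\|_q-D\ge\frac12-D$. Therefore
\[
\tfrac12\int\Phi\dd|\mu|\le\int\eta\,\Phi\dd\mu+2D_p(\theta).
\]
Let $\mu_g$ be the measure of $g$, and let $\nu$ be the even part of $\mu-\mu_g$. Then $f_\nu$ is the even part of $f_\theta-g$, so $\|f_\nu\|_\gamma\le C\|f_\theta-g\|$. Also $\int\eta\Phi\dd\mu\le\int\eta\Phi\dd\nu+2\tau R$. The proposition now follows from \eqref{eq:w1} and \eqref{eq:w2}.

\subsection{Hermite expansions and regularized projections}

For the rest of this appendix we replace $p$ by its orthogonal projection onto the even, positively $1$-homogeneous functions in $L^2(\gamma)$. This preserves $\eta$ and does not increase $\|p\|_\gamma$. It gives $\eta(w)=\langle p,\sigma_w\rangle_\gamma$.

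Let $H_k$ be the orthonormal Hermite polynomials, and write $\sigma=\sum_kc_kH_k$. For even $k$,
\[
c_k^2=\frac{2^{-k}}{2\pi(k-1)^2}\binom{k}{k/2}\asymp(1+k)^{-5/2}.
\]
For unit vectors, $\langle H_k(w\cdot x),H_l(u\cdot x)\rangle_\gamma=1\{k=l\}(w\cdot u)^k$. Put $M_k(\nu)=\int w^{\otimes k}\dd\nu$. It follows that
\begin{equation}\label{eq:herm}
\|f_\nu\|_\gamma^2\asymp\sum_k(1+k)^{-5/2}|M_k(\nu)|^2\quad\text{for even }\nu,
\end{equation}
and that on $\Sp$,
\begin{equation}\label{eq:eta}
\eta=\sum_{k\text{ even}}\eta_k,\qquad\eta_k(w)=c_k\langle P_k,w^{\otimes k}\rangle,\qquad\sum_k|P_k|^2\le\|p\|_\gamma^2.
\end{equation}

Let $(\psi_u)_{u\in U}$ be finitely many unit vectors in a Hilbert space, and let $\Sigma=\sum_u\psi_u\psi_u^*$. Their \emph{regularized projection} is $A=\Sigma(\Sigma+\tau)^{-1}$. It satisfies $0\preceq A\preceq\mathrm{Id}$ and has rank at most $|U|$. From $\Sigma\succeq\psi_u\psi_u^*$ and $A\preceq\Sigma/\tau$ we get
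\begin{equation}\label{eq:ridge}
\langle\psi_u,A\psi_u\rangle\ge1-\tau\quad(u\in U),\qquad
\langle\psi,A\psi\rangle\le\tau^{-1}\sum_{u\in U}\langle\psi,\psi_u\rangle^2\quad\text{for all }\psi.
\end{equation}

\subsection{Case (a): the multiplicative bound}

For $F=\sum_{k\text{ even}}\langle F_k,w^{\otimes k}\rangle$, let $\|F\|_{\mathcal A}^2$ be the infimum of $\sum_k(1+k)^{5/2}|F_k|^2$ over such representations on $\Sp$. By \eqref{eq:herm}, $|\int F\dd\nu|\le C\|F\|_{\mathcal A}\|f_\nu\|_\gamma$ for even $\nu$. By \eqref{eq:eta}, $\|\eta\|_{\mathcal A}\le C\|p\|_\gamma$.

A product $FG$ has coefficients $\sum_lF_l\otimes G_{k-l}$. We have $(1+k)^{5/4}\le C(1+l)^{5/4}+C(1+k-l)^{5/4}$, and Cauchy--Schwarz bounds $\sum_k|F_k|$ by a constant times the weighted norm. Young's convolution inequality therefore gives $\|FG\|_{\mathcal A}\le C\|F\|_{\mathcal A}\|G\|_{\mathcal A}$.

Let $A_k$ be the regularized projection of $(u^{\otimes k})_{u\in S}$, and put $\varphi_k(w)=\langle w^{\otimes k},A_kw^{\otimes k}\rangle$. With $k_0=\lceil30\log n\rceil$, define
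\[
\Phi=k_0^{3/4}\sum_{k=k_0}^{6k_0n^2}k^{-7/4}(1-\varphi_k).
\]
Then $\Phi$ is even, $0\le\Phi\le2$, and $\Phi\le2\tau$ on $S$. Since $S$ is symmetric, $|w\cdot u|\le1-\varrho(w)^2/2$ for $u\in S$. So \eqref{eq:ridge} gives $\varphi_k\le n^{22}e^{-k\varrho^2}\le1/2$ when $k\ge k_0/\varrho^2$. If $\varrho\ge1/n$, summing over $k'\le k\le2k'$ with $k'=\lceil2k_0/\varrho^2\rceil$ gives $\Phi\ge c\varrho^{3/2}$. This proves \eqref{eq:w1}.

Finally, $|A_k|^2\le|S|$, so
\[
\|\Phi\|_{\mathcal A}^2\le4+Ck_0^{3/2}|S|\sum_{k\le6k_0n^2}k^{-1}\le Cm\log^{5/2}n.
\]
The product inequality gives \eqref{eq:w2}.\qed

\subsection{Case (b): the additive bound}

We may assume $\varepsilon\le1/2$, and it suffices to prove the claim with $n^{13\varepsilon}$ in place of $n^\varepsilon$. Put
\[
I=\lceil2/\varepsilon\rceil,\qquad L=n^{\varepsilon/I},\qquad j=\lceil40I/\varepsilon\rceil.
\]
Thus $L^I=n^\varepsilon$ and $L^{-j}\le\tau^2$. We choose $C_\varepsilon$ so large that
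\[
L\ge\max\{256,\ I,\ d^{\,j},\ 40\log n\}.
\]
A standard Gaussian vector $\zeta\in\R^d$ then satisfies
\begin{equation}\label{eq:tail}
\Pr(|\zeta|>L)\le2^{d/2}e^{-L^2/4}\le\tau^{20}.
\end{equation}

\noindent{\bf Step 1: Gaussian norms.}
For $t>0$, let $\psi_w^t\in L^2(\R^d)$ be the square root of the density of $\mathcal N(w,\mathrm{Id}/(8t))$. Then $\langle\psi_w^t,\psi_u^t\rangle=e^{-t|w-u|^2}$. For a signed measure $\nu$ on $\Sp$ and a bounded operator $A$, put
\[
\|\nu\|_{(t)}^2=\Big\|\int\psi_w^t\dd\nu(w)\Big\|_{L^2}^2=\iint e^{-t|w-u|^2}\dd\nu\dd\nu,\qquad Q_A^t(w)=\langle\psi_w^t,A\psi_w^t\rangle.
\]
If $A$ is a contraction of rank at most $M$, Cauchy--Schwarz in the Hilbert--Schmidt norm gives
\begin{equation}\label{eq:hs}
\Big|\int Q_A^t\dd\nu\Big|\le\sqrt M\,\|\nu\|_{(2t)}.
\end{equation}
Expanding the exponential on the sphere gives $\|\nu\|_{(t)}^2=\sum_ke^{-2t}\frac{(2t)^k}{k!}|M_k(\nu)|^2$. The integral of $(1+t)^{-5/2}e^{-2t}(2t)^k/k!$ has order $(1+k)^{-5/2}$, whether it is taken over $t>0$ or over $t>k/4$. Consequently, for all $\nu$ and all $t_0>0$,
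\begin{equation}\label{eq:high}
\sum_{k\ge4t_0}(1+k)^{-5/2}|M_k(\nu)|^2\le C\int_{t_0}^\infty(1+t)^{-5/2}\|\nu\|_{(t)}^2\dd t,
\end{equation}
and for even $\nu$,
\begin{equation}\label{eq:energy}
\int_0^\infty(1+t)^{-5/2}\|\nu\|_{(t)}^2\dd t\le C\|f_\nu\|_\gamma^2,\qquad
\|\nu\|_{(t)}\le C\sqrt d\;t^{3/4}\|f_\nu\|_\gamma\quad(t\ge1).
\end{equation}
To get the last inequality, note that $(4\pi t)^{d/2}\|\nu\|_{(t)}^2=\int e^{-|z|^2/(4t)}|\hat\nu(z)|^2\dd z$ is nondecreasing in $t$. Then restrict the first integral in \eqref{eq:energy} to $[t,t+t/d]$.

\medskip\noindent{\bf Step 2: multipliers of small local rank.}
Say that $G:\Sp\to[-1,1]$ has \emph{type} $(s,M,\ell)$ if, for every $z\in\R^d$, there is a contraction $A_z$ of rank at most $M$ with $|G-Q^s_{A_z}|\le\tau$ on $\Sp\cap B(z,\ell)$.

\begin{lemma}\label{lem:mult}
If $G$ is measurable of type $(s,M,\ell)$ and $t\ge L^2/\ell^2$, then for every signed measure $\nu$,
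\[
\|G\nu\|_{(t)}\le\sqrt M\,\|\nu\|_{(t+2s)}+3\tau\|\nu\|_\TV.
\]
\end{lemma}
\begin{proof}
Let $\dd\nu_z(w)=\psi_w^t(z)\dd\nu(w)$. By \eqref{eq:hs},
\[
\Big|\int G\dd\nu_z\Big|\le\sqrt M\,\|\nu_z\|_{(2s)}+\int\psi_w^t(z)\big(\tau+2\cdot1\{|w-z|>\ell\}\big)\dd|\nu|(w).
\]
Take $L^2$ norms in $z$. The left side gives $\|G\nu\|_{(t)}$, and $\int\|\nu_z\|_{(2s)}^2\dd z=\|\nu\|_{(t+2s)}^2$. By Minkowski's inequality and \eqref{eq:tail}, the last term contributes at most $3\tau\|\nu\|_\TV$.
\end{proof}

\begin{lemma}\label{lem:jet}
Let $2s\ell^2\le L^{-2}$. For every $z\in\R^d$ there is a subspace $V\subset L^2(\R^d)$ of dimension at most $L$ such that $\dist(\psi_w^s,V)\le\tau^2$ for all $w\in B(z,\ell)$. In particular, $Q_A^s$ has type $(s,L,\ell)$ for every contraction $A$.
\end{lemma}
\begin{proof}
Put $v=w-z$. The vectors $\psi_w^s$ have the same inner products as the vectors
\[
e^{-s|v|^2}\bigoplus_{k\ge0}\sqrt{(2s)^k/k!}\;v^{\otimes k}.
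\]
The components with $k<j$ form a space of dimension at most $d^{\,j}\le L$. The squared norm of the other components is a Poisson tail probability, which is at most $(2s|v|^2)^j\le\tau^4$. For the last claim, take $A_z=P_VAP_V$.
\end{proof}

\noindent{\bf Step 3: the cutoff.}
Fix $r\in[1/n,1]$. Put $r_i=rL^{-7i}$ for $0\le i\le I$, and $t_i=L^{10}/r_{i-1}^2$ for $1\le i\le I$. Let $N_i(u)=|S\cap B(u,r_i)|$ and
\[
S_i=\{u\in S:\ N_{i-1}(u)\le L^IN_i(u)\},\qquad1\le i\le I.
\]
These sets cover $S$, because a point outside all of them would have $N_0(u)>n^{\varepsilon I}\ge n^2$.

For each $z$, the set $S_i\cap B(z,r_{i-1}/4)$ is covered by at most $L^I$ balls of radius $2r_i$. To see this, choose a maximal subset with pairwise distances greater than $2r_i$, and let $u$ minimize $N_i$ on it. The balls of radius $r_i$ around the chosen points are disjoint and lie in $B(u,r_{i-1})$. So their number is at most $N_{i-1}(u)/N_i(u)\le L^I$.

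Let $A_i$ be the regularized projection of $(\psi_u^{t_i})_{u\in S_i}$, and define
\[
\varphi_i=Q_{A_i}^{t_i},\qquad G_i=\prod_{l<i}(1-\varphi_l),\qquad
\chi_r=\prod_{i=1}^I(1-\varphi_i)=1-\sum_{i=1}^IG_i\varphi_i.
\]
Where $\varrho\ge r$, \eqref{eq:ridge} gives $\varphi_i\le n^{22}e^{-2L^{10}}\le\tau$. Hence
\begin{equation}\label{eq:chi}
0\le\chi_r\le1,\qquad\chi_r\le\tau\ \text{ on }S,\qquad\chi_r\ge\tfrac12\ \text{ where }\varrho\ge r.
\end{equation}
We have $2t_l(2r_l)^2=8L^{-4}\le L^{-2}$. So for $l<i$, Lemma~\ref{lem:jet} shows that $1-\varphi_l=Q^{t_l}_{\mathrm{Id}-A_l}$ has type $(t_l,L,r_{i-1}/8)$.

\begin{lemma}\label{lem:rank}
The function $\varphi_i$ has type $(t_i,L^{I+1},r_{i-1}/8)$.
\end{lemma}
\begin{proof}
We drop the superscript $t_i$. Define $\Psi:L^2(\R^d)\to\R^{S_i}$ by $\Psi\psi=(\langle\psi_u,\psi\rangle)_u$. Let $T=(\Psi\Psi^*+\tau)^{-1/2}$ and $F=T\Psi$. Then $A_i=F^*F$, $\|F\|\le1$ and $\|T\|\le\tau^{-1/2}$.

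Fix $z$, and let $U=S_i\cap B(z,r_{i-1}/4)$. By the covering property and Lemma~\ref{lem:jet}, all $\psi_u$ with $u\in U$ are within $\tau^2$ of a subspace $V$ of dimension at most $L^{I+1}$. For $w\in B(z,r_{i-1}/8)$ and $u\in S_i\setminus U$, we have $\langle\psi_u,\psi_w\rangle\le e^{-L^{10}/64}\le\tau^2$. For such $w$, the vector $\Psi\psi_w$ is therefore within $\sqrt{|S|}\,\tau^2$ of the subspace
\[
W=\big\{(1\{u\in U\}\langle\psi_u,\psi\rangle)_{u\in S_i}:\ \psi\in V\big\}.
\]
Take $A_z=F^*P_{TW}F$. This is a contraction of rank at most $L^{I+1}$, and
\[
0\le\varphi_i(w)-Q_{A_z}(w)=\dist(F\psi_w,TW)^2\le|S|\tau^3\le\tau.\qedhere
\]
\end{proof}

\noindent{\bf Step 4: smoothing the certificate.}
For $0<b<1$, let $T_b\eta=\sum_kb^k\eta_k$ on $\Sp$.

\begin{lemma}\label{lem:smooth}
Let $0<\beta<1$, $0<b\le1-\beta$ and $s=L^2/(8\beta)$. There is a contraction $A$ with $|T_b\eta-3\sqrt d\,Q_A^s|\le\tau$ on $\Sp$.
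\end{lemma}
\begin{proof}
Let $x,\zeta,\zeta'$ be independent standard Gaussian vectors, and put $b'=\sqrt{1-b^2}\ge\sqrt\beta$. Given $x$, the variable $\zeta\cdot x/|x|$ is standard normal. So Mehler's formula gives
\[
T_b\eta(w)=\E\,p(x)\,\sigma\big((bw+b'\zeta/|x|)\cdot x\big).
\]
Both $p$ and $\sigma$ are homogeneous. Averaging over the direction of $x$, we obtain
\[
T_b\eta(w)=\E\Big[\frac{|x|^2}d\,\eta\Big(bw+\frac{b'\zeta}{|x|}\Big)\Big].
\]
On the event $|x|\le L$, the number $a_x=(b'^2/|x|^2-b^2\beta/L^2)^{1/2}$ is real and at most $1/|x|$. Define
\[
U(z)=\E\Big[\frac{|x|^2}d\,1\{|x|\le L\}\,\eta(bz+a_x\zeta)\Big].
\]
The bound $|\eta(v)|\le\sqrt d\,|v|$ gives $|U(z)|\le\sqrt d\,(|z|+1)$. The event $|x|\le L$ contributes exactly $\E\,U(w+\sqrt\beta\,\zeta'/L)$ to $T_b\eta(w)$, and $w+\sqrt\beta\,\zeta'/L$ has density $(\psi_w^s)^2$.

Let $A$ be multiplication by $U(z)1\{|z|\le2\}/(3\sqrt d)$. The error arises only on the events $|x|>L$ and $|\zeta'|>L$. By Cauchy--Schwarz and \eqref{eq:tail}, it is at most $C\sqrt d\,\tau^{10}\le\tau$.
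\end{proof}

\noindent{\bf Step 5: the product estimate.}
Let $\nu$ be even. Fix $i$, and put $\beta=r_{i-1}^2/L^4$ and $a=1-\beta$. We split
\begin{equation}\label{eq:lp}
\eta=\sum_{l=1}^j(-1)^{l+1}\binom jlT_{a^l}\eta+\eta^{\mathrm{hi}},\qquad\eta^{\mathrm{hi}}=\sum_k(1-a^k)^j\eta_k.
\end{equation}
The estimates below produce error terms that are multiples of $\tau\|\nu\|_\TV$. Their total coefficient is at most $CL^{I+4}n\le Cn^2$. We write $\mathcal E$ for any quantity bounded by $Cn^{-18}\|\nu\|_\TV$.

\emph{Low frequencies.} By Lemma~\ref{lem:smooth}, we may replace each $T_{a^l}\eta$ by some $3\sqrt d\,Q_A^s$, where $s=L^6/(8r_{i-1}^2)$. By Lemma~\ref{lem:jet}, $Q_A^s$ has type $(s,L,r_{i-1}/L^4)$. We first apply \eqref{eq:hs} to $\varphi_i$. We then apply Lemma~\ref{lem:mult} to each of the $i$ factors of $Q_A^sG_i$. Its hypothesis holds because the current value of $t$ is always at least $2t_i$. For some $t\le4t_i$, we get
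\[
\Big|\int\varphi_i\,Q_A^sG_i\dd\nu\Big|\le\sqrt{|S|}\,\|Q_A^sG_i\nu\|_{(2t_i)}\le\sqrt{|S|}\,L^{I/2}\big(\|\nu\|_{(t)}+3I\tau\|\nu\|_\TV\big).
\]
Now use \eqref{eq:energy}, together with $t_i\le L^{14I}/r^2$ and $2^jd\le L^2$. The first sum in \eqref{eq:lp} contributes at most
\[
CL^{11I+2}\sqrt{|S|}\;r^{-3/2}\|f_\nu\|_\gamma+\mathcal E
\]
to $|\int\eta\,G_i\varphi_i\dd\nu|$.

\emph{High frequencies.} Let $\nu'=G_i\varphi_i\nu$ and $t_0=1/(4\beta L)=L^3/(4r_{i-1}^2)$. For $k<4t_0$ we have $(1-a^k)^j\le(k\beta)^j\le\tau^2$. So \eqref{eq:eta} and \eqref{eq:high} give
\[
\Big|\int\eta^{\mathrm{hi}}\dd\nu'\Big|\le C\|p\|_\gamma\Big(\int_{t_0}^\infty(1+t)^{-5/2}\|\nu'\|_{(t)}^2\dd t\Big)^{1/2}+\mathcal E.
\]
Since $L\ge256$, we have $t_0\ge L^2/(r_{i-1}/8)^2$. Thus Lemma~\ref{lem:mult} applies to every factor of $G_i\varphi_i$ for all $t\ge t_0$. With Lemma~\ref{lem:rank}, it yields
\[
\|\nu'\|_{(t)}\le L^I\big(\|\nu\|_{(t+t')}+3I\tau\|\nu\|_\TV\big),\qquad t'=2\sum_{l\le i}t_l\le4t_i=16L^7t_0.
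\]
We have $1+t+t'\le17L^7(1+t)$. By \eqref{eq:energy}, the high frequencies therefore contribute at most $CL^{I+9}\|p\|_\gamma\|f_\nu\|_\gamma+\mathcal E$.

Finally, $|\int\eta\dd\nu|\le\|p\|_\gamma\|f_\nu\|_\gamma$. Summing over $i$ and using $4\le I\le L$, we obtain
\begin{equation}\label{eq:prod}
\Big|\int\eta\,\chi_r\dd\nu\Big|\le Cn^{12\varepsilon}\big(\sqrt{|S|}\;r^{-3/2}+\|p\|_\gamma\big)\|f_\nu\|_\gamma+\mathcal E.
\end{equation}
Define
\[
\Phi(w)=\sum_rr^{3/2}\,\frac{\chi_r(w)+\chi_r(-w)}2,
\]
where $r$ runs over the powers of $1/2$ in $[1/n,1]$. Then $0\le\Phi\le2$. If $\varrho(w)\ge2/n$, one of these $r$ lies in $[\varrho(w)/2,\varrho(w)]$, so $\Phi(w)\ge\varrho(w)^{3/2}/6$ by \eqref{eq:chi}. Together with \eqref{eq:chi} on $S$, this proves \eqref{eq:w1}. Since $\eta$ and $\nu$ are even, summing \eqref{eq:prod} proves \eqref{eq:w2} with $\Gamma=n^{13\varepsilon}(\sqrt m+\|p\|_\gamma)$.\qed

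\section{Proofs of Corollary~\ref{cor:tuning} and Proposition~\ref{prop:linear}}

\subsection{Proof of Corollary~\ref{cor:tuning}}\label{app:tuning}

Put $\alpha=3/(2(d-1))$. We absorb constants and powers of $d$, $R$, $\log n$ into $n^\varepsilon$. By Theorems~\ref{thm:lower} and~\ref{thm:main}, it suffices to show that for every $\lambda>0$,
\begin{equation}\label{eq:goal}
\Bias(\lambda_0)\le n^{2\alpha+5\varepsilon}\big(\Risk(\lambda)+1/n\big).
\end{equation}
Since $\Bias(\lambda_0)\le2\lambda_0R\le n^{-1/2+\varepsilon}$, this is immediate for $d\le7$. Assume $d\ge8$, and define
\[
\mathtt G=\E\max_{g\in\G_{R/2}}\big[\langle\xi,g\rangle_n-\tfrac12\|g\|_n^2\big].
\]
This quantity does not depend on the target. We claim that $\mathtt G\ge n^{-1/2-\alpha-\varepsilon}$.

Let $\pi$ be the uniform probability measure on $\Sp$, and consider the auxiliary target $f_0=d^{-1/2}\int\sigma_w\dd\pi\in\G_1$. Caps satisfy $\pi(B(u,r))\le r^{d-1}$ for $r\le1$. Hence $\int\dist(w,S)^{3/2}\dd\pi\ge\frac12(4m)^{-\alpha}$ whenever $|S|\le2m$. Apply Proposition~\ref{prop:loc}(a) with $q=2$ and $p=\sqrt{2\pi}$, for which the gap is zero. For $m\le\sqrt n$, it gives
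\[
E_m(f_0)^2\ge\frac{c\,m^{-1-2\alpha}}{d\log^{5/2}n}.
\]
This also holds for $q=1$, where the approximating class is smaller. So the width term of $f_0$ is at least $n^{-1/2-\alpha-\varepsilon/2}$.

Now run \eqref{eq:erm} on the target $f_0$ with $\lambda=1/n$. Comparison with $f_0$ gives $\frac12\Risk_n\le\Cov+R/n$. By \eqref{eq:widcov}, $\Wid\le5\,\Cov+C\delta_n$. The choice $g=(\hat f-f_0)/4$ gives
\[
\mathtt G\ge\tfrac14\Cov-\tfrac1{32}\Risk_n\ge c\,\Wid-C\delta_n.
\]
For small $\varepsilon$ this proves the claim.

Return to the target $f_\rho$. Suppose first that $\lambda R\le\mathtt G$. The sample values of the maximizer in $\mathtt G$ are unique, and hence odd in the noise. Proposition~\ref{prop:dec}(a) with $b=R/2$, Proposition~\ref{prop:count} and \eqref{eq:equiv} give
\[
\tfrac12\mathtt G\le\Cov+\tfrac12\Risk(\lambda)\le n^\varepsilon\big(\Risk(\lambda)+1/n\big).
\]
Since $\Bias(\lambda_0)\le n^{\alpha+2\varepsilon}\mathtt G$, this implies \eqref{eq:goal}.

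Suppose next that $\lambda R>\mathtt G$, so that $\lambda_0/\lambda\le n^{\alpha+2\varepsilon}$. Put $p_\lambda=(f_\rho-f_\lambda)/\lambda$. By \eqref{eq:kkt}, $\langle p_\lambda-p_{\lambda_0},f_\lambda-f_{\lambda_0}\rangle\ge0$. By Cauchy--Schwarz this implies
\[
\big(\|p_\lambda\|-\|p_{\lambda_0}\|\big)\big(\lambda\|p_\lambda\|-\lambda_0\|p_{\lambda_0}\|\big)\le0.
\]
Therefore $\Bias(\lambda_0)\le\max\{1,\lambda_0^2/\lambda^2\}\,\Bias(\lambda)$, and Theorem~\ref{thm:lower} gives \eqref{eq:goal}.\qed

\subsection{Proof of Proposition~\ref{prop:linear}}

A linear function $v\cdot x=\sigma_v-\sigma_{-v}$ has two neurons and path norm $2\|v\|_1$. Also $\E xx^\top=\mathrm{Id}$, so $\langle2f_\rho,\sigma_w\rangle=w_1+w_2\le\|w\|_1$. Condition \eqref{eq:kkt} therefore holds for $f_\lambda=v\cdot x$ with $v=(1-2\lambda)(1,1)$, and $\|f_\lambda\|_\cB=2\|v\|_1$. This gives $\Bias=8\lambda^2$ and $\Wid\le2/n$.

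Let $g=\sum_lb_l|w_l\cdot x|$, where the $w_l$ have nonnegative coordinates and $\sum_l|b_l|\|w_l\|_1\le1/2$. Then
\[
f_\lambda+g=\sum_l2b_l\,\sigma\big(\sign(b_l)\,w_l\cdot x\big)+\Big(v-\sum_l|b_l|w_l\Big)\cdot x.
\]
The last vector has nonnegative coordinates, so this representation has path norm exactly $2\|v\|_1$. Adding such a $g$ thus leaves the penalty unchanged.

Let $N=\lceil n^{1/5}\rceil$. Choose equally spaced unit vectors $u_1,\dots,u_N$ in a fixed closed arc inside the open positive quadrant. Choose $\Delta_l\perp u_l$ with $|\Delta_l|=c/N$. For small $c$, the functions
\[
e_l=\tfrac12|(u_l+\Delta_l)\cdot x|+\tfrac12|(u_l-\Delta_l)\cdot x|-|u_l\cdot x|=(|\Delta_l\cdot x|-|u_l\cdot x|)_+
\]
have disjoint supports on the circle, and $\|e_l\|^2\le CN^{-3}$. Each is at least $c'/N$ on a set of probability at least $c'/N$. Since $n/N\to\infty$, it follows that $\E|\langle\xi,e_l\rangle_n|\ge c''n^{-1/2}N^{-3/2}$.

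For a small constant $a>0$, the function $g=\frac aN\sum_l\sign(\langle\xi,e_l\rangle_n)\,e_l$ has the form above and is odd in the noise. It satisfies
\[
\E\big[\langle\xi,g\rangle_n-\tfrac12\|g\|_n^2\big]\ge c''a\,n^{-1/2}N^{-3/2}-Ca^2N^{-4}\ge c\,n^{-4/5}.
\]
Proposition~\ref{prop:dec}(a) with $b=0$, Proposition~\ref{prop:count} and \eqref{eq:equiv} now give $cn^{-4/5}\le C\log n\,(\Risk+\delta_n)$.\qed

\section{Auxiliary lemma}\label{app:aux}

\begin{lemma}\label{lem:norms}
Suppose that $|x|\le\sqrt d$ almost surely. Let $\mathcal H$ be the set of skip networks of $\ell_2$-path norm at most $2R$, and let
\[
Y_R=\sup_{h\in\mathcal H}\max\big\{\|h\|^2-2\|h\|_n^2,\ \|h\|_n^2-2\|h\|^2\big\}.
\]
Then $\E Y_R\le C\delta_n$.
\end{lemma}

The class $\mathcal H$ contains all differences of elements of $\G_R$, for both architectures and both values of $q$.

\begin{proof}
Let $\varsigma_1,\dots,\varsigma_n$ be independent random signs. Functions in $\mathcal H$ are bounded by $H=2R\sqrt d$ on $B(0,\sqrt d)$. By the contraction principle, their empirical Rademacher complexity on any $n$ points of this ball is at most $\mathfrak R=CR\sqrt{d/n}$.

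We use Lemma~2.2 of \citet{srebro10} for the squared loss. It states that such a worst-case bound $\mathfrak R$ implies, on every sample and for every $r>0$,
\[
\E_\varsigma Z_r\le Cr\,\mathfrak R\log^{3/2}n,\qquad\text{where}\quad Z_r=\sup_{h\in\mathcal H,\ \|h\|_n\le r}\frac1n\sum_i\varsigma_ih(x_i)^2.
\]
Take $r^2=C'\delta_n$ with $C'$ large, so that $\E_\varsigma Z_r\le r^2/6$. As a function of $\varsigma$, $Z_r$ is convex and $Hr/\sqrt n$-Lipschitz. Talagrand's concentration inequality for convex Lipschitz functions gives
\[
\Pr(Z_r>r^2/3)\le Ce^{-cnr^2/H^2}\le C/n.
\]
By symmetrization, each of the two nonnegative suprema in $Y_R$ has expectation at most
\[
\E\sup_{h\in\mathcal H}\frac1n\sum_i(3\varsigma_i-1)h(x_i)^2.
\]
This supremum never exceeds $2H^2$. When $Z_r\le r^2/3$, it is at most $r^2$, because a function with $\|h\|_n>r$ can be rescaled to norm $r$ within $\mathcal H$ and so contributes a nonpositive value. Hence $\E Y_R\le C(r^2+H^2/n)\le C\delta_n$.
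\end{proof}

\end{document}
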